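# Denoising First Is Provably Faster: A Sample-Complexity Separation for Momentum in Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon averages stochastic gradients and then orthogonalizes the average. Li, Zhang, Liu and Bao showed that this order aligns the update with a fixed gradient signal better than the reverse order or no averaging. It remained open whether the order makes optimization faster, since Muon's known $O(\epsilon^{-4})$ sample complexity is also attained without momentum by enlarging the batch. We prove that the order changes the exponent. On nonconvex losses with Lipschitz gradient and Hessian, in any fixed dimension, exact Muon with batch size one finds an $\epsilon$-stationary point from $O(\epsilon^{-7/2})$ samples. The update rule is unchanged; we use only a small random initialization and return a moving average of the weights. For every constant choice of step size, momentum and batch size, orthogonalizing before momentum needs $\Omega(\epsilon^{-15/4})$ samples, and removing momentum needs $\Omega(\epsilon^{-4})$. On quadratics the three bounds become $\widetilde O(\epsilon^{-2})$, $\Omega(\epsilon^{-3})$ and $\Omega(\epsilon^{-4})$. The separation persists under heavy-tailed noise. The upper bound rests on a denoising theorem for live training: a Muon step contracts phase-space volume by a fixed factor, which limits how much the update can depend on the newest sample.

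## 1 Introduction

Most parameters of a large neural network sit in matrices, and matrix-aware optimizers now compete with coordinate-wise ones in language model training. The most prominent is Muon [14], which moves each weight matrix along the polar factor of a momentum buffer.

Momentum in such normalized methods is usually explained as a substitute for large batches [6]. That explanation gives Muon a sample complexity of $O(\epsilon^{-4})$ on smooth nonconvex losses [12, 17, 27]. The same complexity follows with no momentum and batches of size $\epsilon^{-2}$, so it shows no saving in data. These analyses also charge the buffer for lagging behind the current gradient, and the charge diverges as the momentum coefficient tends to one. Under a Lipschitz Hessian, the better exponent $7/2$ is known for a modified algorithm that evaluates gradients at extrapolated points [6, 27].

Li, Zhang, Liu and Bao [20] pointed out that such guarantees are at odds with the benefit of heavy momentum in practice. They compared three ways to combine momentum with the polar factor $\mathcal O$ of a stochastic gradient $G_t$:

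$$
\begin{aligned}
\text{Pre-polar:}\quad& M_t=\beta M_{t-1}+(1-\beta)G_t, && W_{t+1}=W_t-\eta\,\mathcal O(M_t),\\
\text{Post-polar:}\quad& \widetilde M_t=\beta\widetilde M_{t-1}+(1-\beta)\mathcal O(G_t), && W_{t+1}=W_t-\eta\,\widetilde M_t,\\
\text{Polar-only:}\quad& && W_{t+1}=W_t-\eta\,\mathcal O(G_t).
\end{aligned}
$$

Pre-polar is Muon, and Post-polar is Orthogonal-SGDM [25]. Pre-polar wins in their pretraining experiments, and they prove that it has the best alignment with a time-invariant gradient signal. During training, however, the signal responds to the updates, and an alignment score does not determine a convergence rate. This leaves the main question open.

> *When all three pipelines are tuned, including their batch sizes, does momentum before orthogonalization reduce the amount of data needed to optimize?*

We show that it does, by a polynomial factor. The table gives the number of samples needed to reach $\mathbb E\|\nabla f\|_*\le\epsilon$ under bounded variance, with the matrix shape and problem constants fixed.

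| Pipeline | Lipschitz Hessian | Quadratic |
|---|---|---|
| Pre-polar | $O(\epsilon^{-7/2})$ | $O(\epsilon^{-2}\log(1/\epsilon))$ |
| Post-polar | $\Omega(\epsilon^{-15/4})$ | $\Omega(\epsilon^{-3})$ |
| Polar-only | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |

The obstacle to the upper bound is that $\mathcal O$ is discontinuous. If training kept the buffer close to a singular matrix, one fresh sample could flip the update however heavy the momentum is. We show that the effect of such flips is small on average. Given the sample, a Pre-polar step on $d$ parameters is a bijection of the pair (weights, buffer) that multiplies volume by $\beta^d$. Any information about the sample beyond $d\log(1/\beta)$ must therefore raise the entropy of that pair, and this entropy can grow only logarithmically in time.

**Contributions.**

1. **Denoising during training (Theorem 1).** We bound the correlation between Muon's update and the fresh gradient noise along the actual trajectory. No signal model, spectral gap or noise symmetry is assumed. For Gaussian noise the bound is asymptotically sharp, including its constant.
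2. **A faster rate for exact Muon (Theorem 2, Corollary 1).** We remove the first-order lag term from Muon's convergence bound. To our knowledge, this gives the first exponent below $4$ for the unmodified exact-polar update on nonconvex losses with a Lipschitz Hessian and a bounded-variance oracle.
3. **Separation from both other orders (Theorem 3).** Any method that sees only polar factors of mini-batch gradients needs large batches. Post-polar and Polar-only also need many iterations, and the two costs multiply.

Appendix A discusses earlier work and the origins of the tools we use.

## 2 Preliminary and Analysis Setup

**Notation.** Weights lie in $\mathbb R^{m\times n}$ with $m\ge n$, and $d:=mn$. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For the compact SVD $X=U\Sigma V^\top$, set $\mathcal O(X):=UV^\top$, with $\mathcal O(0):=0$. This Borel map satisfies

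$$
\|\mathcal O(X)\|_2\le1,\qquad \langle X,\mathcal O(X)\rangle=\|X\|_* .
$$

On diagonal matrices it is the entrywise sign.

**Effective window size.** As in [20], $T:=1/(1-\beta)$ is the window size and $h_j:=(1-\beta)\beta^j$ is the momentum kernel. A run of $N$ iterations with batch size $B$ uses $NB$ samples.

**Gradient model.** A sample $\xi$ gives a jointly measurable gradient estimate $\nabla f(W)+\Xi(W,\xi)$. Samples are i.i.d. and independent of the initialization. The matrix $G_t=\nabla f(W_t)+\Xi_t$ averages $B$ fresh estimates at $W_t$.

**Assumption 1 (Loss).**

(a) $f(0)-\inf f\le\Delta$ and $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_2$ for all $W,W'$.

(b) $\|(\nabla^2f(W)-\nabla^2f(W'))[H]\|_*\le\rho\|W-W'\|_2\|H\|_2$ for all $W,W',H$.

The case $\rho=0$ consists of convex quadratics.

**Assumption 2 (Noise).** For every $W$, $\mathbb E\,\Xi(W,\xi)=0$. Moreover, one of the following holds.

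(a) For some $p\in(1,2]$ and every $W$, $\mathbb E\|\Xi(W,\xi)\|_*^p\le\sigma^p$. In this case set $\psi(u):=3\sigma u^{1-1/p}$.

(b) For every $W$, every $\lambda\in\mathbb R$ and every $\|Q\|_2\le1$, $\mathbb E\,e^{\lambda\langle\Xi(W,\xi),Q\rangle}\le e^{\lambda^2\sigma^2/2}$. In this case set $p:=2$ and $\psi(u):=\sigma\sqrt{2u}$.

The noise may be discrete, skewed and dependent on $W$. Condition (a) is the heavy-tailed model of [12, 27].

**Remark 1 (Isotropic noise).** If $\Xi$ has independent $\mathcal N(0,s^2)$ entries, then (b) holds with $\sigma=s\sqrt n$, and $\sigma\sqrt d\asymp\mathbb E\|\Xi\|_*$. For such noise, the factor $d$ in our bounds only measures the size of the noise.

For an accuracy $\epsilon>0$, all complexities are expressed through

$$
\kappa:=\frac{\Delta L}{\epsilon^2},\qquad
\Gamma:=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad
\nu:=\Big(\frac\sigma\epsilon\Big)^{p/(p-1)} .
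$$

**Initialization and output.** We run Pre-polar with $B=1$. Fix $0<\tau\le\eta$, and draw $(W_1,M_0)$ uniformly from $\{\|W\|_2\le\tau,\ \|M\|_*\le L\tau\}$. The radius $\tau$ enters only through the logarithm

$$
\Lambda:=2\log\frac{er}{\tau},\qquad r:=5N\eta+\sqrt{2\Delta/L}+4\sigma\sqrt d/L .
$$

The output $\widehat W$ is the moving average

$$
\overline W_t:=\frac1{1-\beta^t}\sum_{s=1}^th_{t-s}W_s
$$

at an independent time $t\in\{1,\dots,N\}$, drawn with probability proportional to $1-\beta^t$. The average is never fed back into training.

## 3 Filtering Effect of Momentum: Noise Decorrelation and Convergence Rate

This section concerns Pre-polar. Its proofs are in Appendix C.

**Noise decorrelation.** The update $\mathcal O(M_t)$ is computed from the current sample $\xi_t$. Our first theorem shows that under heavy momentum it nevertheless depends little on that sample. Here $I(\cdot\,;\cdot)$ denotes mutual information.

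**Theorem 1 (Denoising along the trajectory).** *Let Assumptions 1(a) and 2 hold. For all $\beta\in(0,1)$, $\eta>0$ and $N\ge1$,*

$$
\frac1N\sum_{t=1}^NI\big(\xi_t;(W_{t+1},M_t)\big)\le\iota:=d\Big(\log\frac1\beta+\frac\Lambda N\Big),
$$

*and*

$$
\frac1N\sum_{t=1}^N\mathbb E\langle\Xi_t,\mathcal O(M_t)\rangle\le\psi(\iota).
$$

For $p=2$, $T\ge2$ and $N\ge\Lambda T$, the correlation is $O(\sigma\sqrt{d/T})$.

This cannot be improved under Assumption 2(b). Take $f=0$ and the noise of Remark 1. Gaussian conditioning shows that the correlation tends to $\sqrt{1-\beta^2}\,\mathbb E\|\Xi\|_*$ as $N\to\infty$, while the bound tends to $\sigma\sqrt{2d\log(1/\beta)}$. Their ratio tends to one as $\beta\to1$ and $m/n\to\infty$. In this limit, no feedback through the loss can make the correlation larger than it is for pure noise.

**Convergence rate.** Theorem 1 lets us analyze Muon without requiring the buffer to track the current gradient.

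**Theorem 2 (Convergence without the lag term).** *Let Assumptions 1 and 2 hold. If $T\ge2$ and $N\ge\Lambda T$, then*

$$
\mathbb E\|\nabla f(\widehat W)\|_*\le\frac{2\Delta}{\eta N}+4L\eta+2\rho\eta^2T^2+6\,\psi\Big(\frac{3d}T\Big).
$$

The usual bounds contain $L\eta T$ where this one has $L\eta+\rho\eta^2T^2$. Heavy momentum thus pays only for changes in the Hessian. On a quadratic, the bound improves monotonically with $T$ until the window is within a logarithmic factor of the whole run.

**Corollary 1 (Sample complexity).** *Let Assumptions 1 and 2 hold, and let $\epsilon\le\min\{\sigma,\sqrt{\Delta L}\}$. Set*

$$
T=3d\,(72\sigma/\epsilon)^{p/(p-1)},\qquad
\eta=\min\Big\{\frac{\epsilon}{16L},\ \frac1T\sqrt{\frac\epsilon{8\rho}}\Big\}.
$$

*Then Pre-polar reaches $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$ with*

$$
N=O_p\Big(\kappa+d\,\nu\big(\Gamma+\log(T\eta/\tau)\big)\Big)
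$$

*samples.*

For $p=2$ and $\rho>0$, the leading term is $d\Delta\sqrt\rho\,\sigma^2\epsilon^{-7/2}$. The radius $\tau$ can be as small as $\eta e^{-\Gamma}$ without changing the order of the bound.

## 4 Noncommutativity of Momentum and Orthogonalization: Sample Complexity

**Separation of the pipelines.** We now bound the other two pipelines from below. Polar-only is Post-polar with $\beta=0$.

We let a baseline return any convex combination of $W_1,\dots,W_{N+1}$, with weights that may depend on its trajectory and on independent randomness. It may start from any distribution, chosen independently of the problem, that satisfies

$$
\|W_1\|_2+\eta T\|\widetilde M_0\|_2\le\frac{\epsilon}{L\kappa}. \tag{1}
$$

This covers the zero start and small random starts. The baselines may therefore use both of the devices from Section 2.

**Theorem 3 (The cost of orthogonalizing first).** *Let $n\ge3$, $\sigma\ge36\epsilon$ and $\kappa\ge\max\{1000,\Gamma\}$. Call a method successful if its output satisfies $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$ on every problem obeying Assumptions 1 and 2(a). Its hyperparameters may depend on $m,n,\Delta,L,\rho,\sigma,p,\epsilon$.*

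*(i) **Batch size.** Suppose a method accesses the problem only through polar factors $\mathcal O(G_t)$ of batches of size $B$. If it is successful, then, however many iterations it runs,*

$$
B\ge n\,(\sigma/32\epsilon)^{p/(p-1)}.
$$

*(ii) **Iterations.** If Post-polar with $\eta>0$ and $\beta\in[0,1)$ is successful, then for an absolute constant $c>0$,*

$$
N\ge c\max\big\{(1-\beta)\kappa,\ \sqrt{\kappa(1+\Gamma)}\big\}.
$$

*(iii) **Samples.** Consequently, Post-polar needs $\Omega_p\big(n\nu\sqrt{\kappa(1+\Gamma)}\big)$ samples, and Polar-only needs $\Omega_p(n\nu\kappa)$.*

The proof is in Appendix D. All three hypotheses on $\epsilon$ hold once it is small enough.

Comparing with Corollary 1, for every $p\in(1,2]$ and $\rho>0$, Pre-polar saves a factor of order at least $\epsilon^{-1/4}$ over Post-polar and $\epsilon^{-1/2}$ over Polar-only. On quadratics the factors are $\epsilon^{-1}$ and $\epsilon^{-2}$, up to a logarithm. For any fixed $\beta$, Post-polar obeys the same lower bound as Polar-only up to a constant. The Polar-only bound is tight (Appendix B).

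**Why the order matters.** The difference is easiest to see on a quadratic. Run Post-polar from $\widetilde M_0=0$, and define $Y_1=W_1$ and $Y_{t+1}=Y_t-\eta\,\mathcal O(G_t)$. Then $W_{t+1}=\beta W_t+(1-\beta)Y_{t+1}$, and so

$$
\nabla f(W_{t+1})=\beta\nabla f(W_t)+(1-\beta)\nabla f(Y_{t+1}).
$$

Without noise, $Y_t$ is exactly a Pre-polar trajectory with initial buffer $\nabla f(Y_1)$, and $W_t$ is its moving average. With noise, Post-polar orthogonalizes the filtered signal plus the raw noise, whereas Pre-polar filters both.

## 5 Conclusion

Placing momentum before orthogonalization lowers the exponent of Muon's sample complexity. Neither a larger batch nor momentum after orthogonalization recovers the gain. This turns the denoising principle of [20] into a theorem about the full optimization process.

**Limitations and future work.** The separation concerns small $\epsilon$ at a fixed matrix shape. Under Assumption 2(a), Corollary 1 carries a factor $mn$, while Theorem 3 and the transported method of [27] carry $n$. We do not know whether exact Muon needs the larger factor, and we do not claim minimax optimality in fixed dimension.

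Theorem 3(ii) treats constant hyperparameters, and it does not determine the exact exponent of Post-polar. Our upper bounds also do not cover Nesterov momentum, whose step need not be invertible.

# Appendix

## A Related Work

**Rates for Muon.** With only a Lipschitz gradient, Muon's heavy-tailed sample complexity is $O(n\nu\kappa)$, which is optimal in high dimension [12, 27]. Tao et al. [24] separate Muon from SGD by dimension factors. Huang et al. [11] obtain $\epsilon^{-3}$ for finite sums under shuffling, a different sampling model.

**Lipschitz Hessians.** The exponent $7/2$ is known for SGD under additional noise conditions [9], for gradient transport [6, 27], and through online-to-nonconvex conversion [7]. It is optimal for dimension-free Euclidean guarantees [2]. In that conversion, exact Muon is follow-the-leader, which can have linear regret. Existing matrix versions therefore perturb or smooth the polar map [13, 19]. Theorem 1 supplies the stability we need for the exact map. Our averaged output follows [1, 7].

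**Energy, volume and information.** Lyapunov functions combining the loss with $\|M\|_*$ appear in [5, 18]. The discrete inequality (5) below is a form of the be-the-leader lemma [15]. The invertibility of classical momentum, its loss of $\log(1/\beta)$ nats per parameter, and its conformal symplectic structure are known [10, 21]; see also [3]. Bounding a bias by mutual information is due to [23, 26]. Our step is to combine these ideas to control the noise in a discontinuous update.

**Failure of sign and polar methods.** Skewed noise and oscillation across a valley are known obstructions for sign descent [16], and related failures are known for Muon [8, 11, 22]. Appendix D.1 and Lemma 1 build on these mechanisms.

## B Setup Conventions and Variants

**Other norms.** Appendix C uses only that $\mathcal O(M)$ is a Borel maximizer of $\langle M,\cdot\rangle$ over the unit ball of a norm on $\mathbb R^d$. Section 3 therefore holds for any norm and its dual. This includes Signum [4] and layerwise Muon on a whole network.

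**Inexact orthogonalization.** Replace $\mathcal O$ by a Borel map $\mathcal O'$ with $\|\mathcal O'(M)\|_2\le1$ and $\langle M,\mathcal O'(M)\rangle\ge(1-\frac1{2T})\|M\|_*$. Theorem 1 is unchanged. The first term on the right of (5) becomes $\frac12\|M_t\|_*$, so the bound of Theorem 2 at most doubles.

**Tightness for Polar-only.** Assumption 1(a) gives

$$
f(W_{t+1})\le f(W_t)-\eta\|\nabla f(W_t)\|_*+2\eta\|\Xi_t\|_*+L\eta^2/2 .
$$

Under Assumption 2(a), $\mathbb E\|\Xi_t\|_*=O_p(\sigma(n/B)^{1-1/p})$ by [27, Lemma 2.3]. Hence $\eta=\epsilon/(2L)$, $B=O_p(n\nu)$ and $N=O(\kappa)$ suffice for a uniformly random iterate. This matches Theorem 3(iii).

## C Proofs in Section 3

For $p\in(1,2]$ and all real $x$,

$$
e^{\min\{x,1\}}\le1+x+|x|^p,\qquad x\le\min\{x,1\}+|x|^p. \tag{2}
$$

The first inequality follows from $e^x\le1+x+x^2$ when $|x|\le1$. Its right side is at least $3$ when $x>1$ and at least $1$ when $x<-1$. The second is immediate.

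Define $g(\lambda):=2\lambda^p\sigma^p$ under Assumption 2(a), and $g(\lambda):=\lambda^2\sigma^2/2$ under 2(b). Taking $\lambda=u^{1/p}/\sigma$ and $\lambda=\sqrt{2u}/\sigma$, respectively, gives

$$
\inf_{\lambda>0}\frac{u+g(\lambda)}\lambda\le\psi(u). \tag{3}
$$

**Proposition 1 (Filtered noise).** *For $\beta\in[0,1)$, the matrix $S_t:=\sum_{s=1}^th_{t-s}\Xi_s$ satisfies $\mathbb E\|S_t\|_*\le2\psi(2d/T)$.*

*Proof.* The operator-norm unit ball has a $\frac12$-net $\mathcal Q$ with $|\mathcal Q|\le5^d\le e^{2d}$, and $\|X\|_*\le2\max_{Q\in\mathcal Q}\langle X,Q\rangle$. Fix $\lambda>0$ and put $x_s(Q):=\lambda\beta^{t-s}\langle\Xi_s,Q\rangle$. These are martingale differences with sum $\lambda T\langle S_t,Q\rangle$.

Under 2(b), successive conditioning gives $\mathbb E\exp\sum_sx_s(Q)\le e^{Tg(\lambda)}$.

Under 2(a), the first part of (2) gives $\mathbb E\exp\sum_s\min\{x_s(Q),1\}\le e^{T\lambda^p\sigma^p}$. By the second part, the truncation lowers the sum by at most $\lambda^p\sum_s\beta^{p(t-s)}\|\Xi_s\|_*^p$. This bound is uniform in $Q$ and has mean at most $T\lambda^p\sigma^p$.

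In both cases, the inequality $\mathbb E\max_QX_Q\le\log\sum_Q\mathbb Ee^{X_Q}$ yields

$$
\lambda T\,\mathbb E\max_Q\langle S_t,Q\rangle\le2d+Tg(\lambda).
$$

Now apply (3). ∎

We also have $\mathbb E\|\Xi(W,\xi)\|_*\le4\sigma\sqrt d$ for every $W$. Under 2(a) this follows from Jensen's inequality. Under 2(b) it is the argument above with $\beta=0$.

### C.1 Proof of Theorem 1

**Volume.** Let $Z_t:=(W_{t+1},M_t)\in\mathbb R^{2d}$. Then $Z_t=\Phi_{\xi_t}(Z_{t-1})$, where $\Phi_\xi$ applies in order the maps

$$
(W,M)\mapsto\big(W,\ \beta M+(1-\beta)(\nabla f(W)+\Xi(W,\xi))\big),\qquad
(W,M)\mapsto\big(W-\eta\,\mathcal O(M),\ M\big).
$$

Both are bijections with explicit measurable inverses. By Fubini's theorem, the first multiplies Lebesgue measure by $\beta^d$ and the second preserves it. No continuity is needed.

Suppose $Z_{t-1}$ has a bounded density $\pi_{t-1}$, as $Z_0$ does. Since $\xi_t$ is independent of $Z_{t-1}$, the conditional density of $Z_t$ given $\xi_t=\xi$ is

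$$
q_t(z\mid\xi)=\beta^{-d}\,\pi_{t-1}(\Phi_\xi^{-1}z).
$$

Thus $Z_t$ has the bounded density $\pi_t(z)=\mathbb E_\xi\,q_t(z\mid\xi)$.

**Entropy.** Let $\mathcal H_t:=-\mathbb E\log\pi_t(Z_t)$. Boundedness of $\pi_t$ gives $\mathcal H_t>-\infty$. Use the norm $\|(W,M)\|:=\max\{\|W\|_2,\|M\|_*/L\}$, and let $v$ be the volume of its unit ball. Then $\mathcal H_0=\log v+2d\log\tau$.

For $t\le N$ we have $\|W_{t+1}\|_2\le\tau+N\eta$. Assumption 1(a) implies $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$, so

$$
\mathbb E\|M_t\|_*\le L\tau+\sqrt{2L\Delta}+L(\tau+N\eta)+4\sigma\sqrt d .
$$

Since $\tau\le\eta$, it follows that $\mathbb E\|Z_t\|\le r$.

The function $e^{-2d\|z\|/r}$ has integral $v\,(2d)!\,(r/2d)^{2d}\le vr^{2d}$. Gibbs' inequality against the corresponding density gives $\mathcal H_t\le\log v+2d\log(er)$. All entropies are therefore finite, and $\mathcal H_N-\mathcal H_0\le d\Lambda$.

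Since $q_t(Z_t\mid\xi_t)=\beta^{-d}\pi_{t-1}(Z_{t-1})$, we obtain the identity

$$
I_t:=I(\xi_t;Z_t)=\mathbb E\log\frac{q_t(Z_t\mid\xi_t)}{\pi_t(Z_t)}=d\log\frac1\beta+\mathcal H_t-\mathcal H_{t-1}.
$$

Summing over $t$ proves the first claim.

**Correlation.** If $F(\xi_t,Z_t)$ is integrable, Jensen's inequality applied to $F-\log(q_t/\pi_t)$ gives

$$
\mathbb E\,F(\xi_t,Z_t)\le I_t+\log\int\mathbb E_\xi\big[e^{F(\xi,z)}\big]\,\pi_t(z)\,dz. \tag{4}
$$

For $z=(W,M)$, define

$$
\varphi(\xi,z):=\big\langle\Xi(W+\eta\,\mathcal O(M),\xi),\ \mathcal O(M)\big\rangle .
$$

Because $W_t=W_{t+1}+\eta\,\mathcal O(M_t)$, we have $\varphi(\xi_t,Z_t)=\langle\Xi_t,\mathcal O(M_t)\rangle$. For each fixed $z$, the variable $\varphi(\xi,z)$ has mean zero.

Under 2(b), apply (4) to $F=\lambda\varphi$. The logarithm is at most $\lambda^2\sigma^2/2$.

Under 2(a), apply (4) to $F=\min\{\lambda\varphi,1\}$. By (2), the logarithm is at most $\lambda^p\sigma^p$. Removing the truncation costs at most $\lambda^p\mathbb E\|\Xi_t\|_*^p\le\lambda^p\sigma^p$, because $W_t$ is independent of $\xi_t$.

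In both cases, for every $\lambda>0$,

$$
\lambda\,\mathbb E\langle\Xi_t,\mathcal O(M_t)\rangle\le I_t+g(\lambda).
$$

Average over $t$ and apply (3). ∎

### C.2 Proof of Theorem 2

**The buffer is small on average.** Pairing the momentum recursion with $\mathcal O(M_t)$ gives $\|M_t\|_*\le\beta\|M_{t-1}\|_*+(1-\beta)\langle G_t,\mathcal O(M_t)\rangle$. Equivalently,

$$
\langle G_t,\mathcal O(M_t)\rangle\ge\|M_t\|_*+\beta T\big(\|M_t\|_*-\|M_{t-1}\|_*\big). \tag{5}
$$

Smoothness gives

$$
f(W_{t+1})\le f(W_t)-\eta\langle G_t,\mathcal O(M_t)\rangle+\eta\langle\Xi_t,\mathcal O(M_t)\rangle+L\eta^2/2 .
$$

Also $\mathbb Ef(W_1)\le f(0)+L\tau^2/2$, since $\mathbb EW_1=0$. Insert (5), sum over $t$, and apply Theorem 1:

$$
\frac1N\sum_{t=1}^N\mathbb E\|M_t\|_*\le\frac{\Delta+L\tau^2/2}{\eta N}+\frac{L\eta}2+\frac{TL\tau}N+\psi(\iota).
$$

We have $\tau\le\eta$, $N\ge\Lambda T\ge2T$ and $\log(1/\beta)\le2/T$. Hence $\iota\le3d/T$, and

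$$
\frac1N\sum_{t=1}^N\mathbb E\|M_t\|_*\le\frac\Delta{\eta N}+\frac32L\eta+\psi(3d/T). \tag{6}
$$

**The buffer estimates the gradient at the average.** Expand each $\nabla f(W_s)$ around $\overline W_t$. The linear terms cancel in the weighted sum, so

$$
M_t=\beta^tM_0+(1-\beta^t)\nabla f(\overline W_t)+S_t+R_t,\qquad
\|R_t\|_*\le\frac\rho2\sum_{s=1}^th_{t-s}\|W_s-\overline W_t\|_2^2 .
$$

Let $J,J'$ be independent, with $\mathbb P(J=j)=\mathbb P(J'=j)=h_j/(1-\beta^t)$ for $0\le j<t$. Convexity and $\|W_s-W_{s'}\|_2\le\eta|s-s'|$ bound the last sum by

$$
(1-\beta^t)\eta^2\,\mathbb E(J-J')^2=2(1-\beta^t)\eta^2\operatorname{Var}J\le2\eta^2\sum_{j\ge0}h_j(j-\beta T)^2=2\beta\eta^2T^2 .
$$

With Proposition 1, this gives

$$
(1-\beta^t)\,\mathbb E\|\nabla f(\overline W_t)\|_*\le\mathbb E\|M_t\|_*+\beta^tL\tau+2\psi(2d/T)+\rho\eta^2T^2 .
$$

Sum over $t$ and divide by $\sum_t(1-\beta^t)\ge N-T\ge N/2$. The theorem follows from (6) and $\sum_t\beta^tL\tau\le NL\eta/2$. ∎

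### C.3 Proof of Corollary 1

In both noise models, $\psi(u)\le3\sigma u^{1-1/p}$. The choices of $T$ and $\eta$ therefore make each of the last three terms in Theorem 2 at most $\epsilon/4$. The first term is at most $\epsilon/4$ once

$$
N\ge\frac{8\Delta}{\eta\epsilon}=\max\{128\kappa,\ 8\sqrt8\,T\Gamma\}.
$$

For such $N$, the bounds $\kappa\ge1$ and $\sigma\sqrt d/\epsilon\le T$ give $r\le6NT\eta$. Thus $\Lambda\le2\log(6eNT\eta/\tau)$. The remaining condition $N\ge\Lambda T$ holds whenever $N\ge CT\log(T\eta/\tau)$, for an absolute constant $C$. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 3(i)

Suppose $B\le n(\sigma/32\epsilon)^{p/(p-1)}$. We construct $2^n$ problems whose polar factors have the same law at every query point.

**Losses.** Let $\gamma:=2\epsilon/n$. For $\theta\in\{\pm1\}^n$, set

$$
f_\theta(W):=\sum_{i=1}^n\Big(\frac L{2n}W_{ii}^2+\gamma\theta_iW_{ii}\Big).
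$$

This quadratic is $L$-smooth and has $f_\theta(0)-\inf f_\theta=2\epsilon^2/L\le\Delta$. Its gradient is diagonal, with entries $g_i=u_i+\gamma\theta_i$, where $u_i:=LW_{ii}/n$.

**Oracle.** Let $q:=1/(4B)$. A sample consists of independent variables $\chi_i\sim\mathrm{Bernoulli}(q)$ and $U_i\sim\mathrm{Unif}[-1,1]$ for $i\le n$. The noise is diagonal, with

$$
\Xi_{ii}:=\begin{cases}0,&|u_i|>\gamma,\\ \lambda(g_i)\,(\chi_i/q-1)+\gamma U_i,&|u_i|\le\gamma.\end{cases}
$$

It has mean zero for any function $\lambda$, which we now choose.

For $|g|\le2\gamma$, let $P(g,\lambda)$ be the probability that the mean of $B$ independent copies of $g+\lambda(\chi/q-1)+\gamma U$ is positive. The function $P$ is continuous, because the mean of the uniform variables has a density. With probability at least $3/4$, all $B$ Bernoulli variables vanish. On that event the batch mean is negative for $\lambda=4\gamma$ and positive for $\lambda=-4\gamma$. Hence

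$$
P(g,4\gamma)\le\tfrac14,\qquad P(g,-4\gamma)\ge\tfrac34 .
$$

Let $\lambda(g)$ be the smallest solution of $P(g,\lambda)=1/2$ in $[-4\gamma,4\gamma]$. It is lower semicontinuous in $g$, hence Borel.

**Noise moment.** With $X:=\sum_i\chi_i$, we have $\|\Xi\|_*\le5\gamma n+4\gamma X/q$. For $X'\sim\mathrm{Bin}(n-1,q)$,

$$
\mathbb EX^p=nq\,\mathbb E(1+X')^{p-1}\le nq(1+nq)^{p-1}\le nq+(nq)^p .
$$

Therefore

$$
(\mathbb E\|\Xi\|_*^p)^{1/p}\le9\gamma n+4\gamma n\,(nq)^{1/p-1}\le18\epsilon+16\epsilon\,(B/n)^{1-1/p}\le\sigma .
$$

**Indistinguishability.** At any query point, the $i$-th diagonal entry of $\mathcal O(G_t)$ equals $\operatorname{sign}(u_i)$ if $|u_i|>\gamma$. Otherwise it is an independent fair sign. Neither case depends on $\theta$, so the law of the output $\widehat W$ does not depend on $\theta$.

For every fixed $W$, the average of $\|\nabla f_\theta(W)\|_*$ over $\theta$ is

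$$
\sum_{i=1}^n\frac{|u_i+\gamma|+|u_i-\gamma|}2\ge n\gamma=2\epsilon .
$$

The method therefore fails on some $f_\theta$. ∎

### D.2 Proof of Theorem 3(ii) and (iii)

All problems in this subsection are noiseless. Put

$$
\alpha:=1-\beta,\qquad w:=\epsilon/L,\qquad a_j:=\eta(1-\beta^j)\quad(j\ge1).
$$

The sequence $a_j$ is nondecreasing and satisfies $a_{j+1}\le2a_j$ and

$$
\tfrac12\eta\min\{1,\alpha j\}\le a_j\le\eta\min\{1,\alpha j\}. \tag{7}
$$

Unrolling Post-polar and using (1) gives

$$
W_{t+1}=D_{t+1}-\sum_{s=1}^ta_{t+1-s}\,\mathcal O(G_s),\qquad\|D_{t+1}\|_2\le w/\kappa, \tag{8}
$$

where $D_{t+1}:=W_1-\eta(\beta+\dots+\beta^t)\widetilde M_0$.

For a sign sequence $\zeta_t$ with partial sums $z_t:=\zeta_1+\dots+\zeta_t$, exchanging the order of summation gives

$$
\sum_{s=1}^ta_{t+1-s}\zeta_s=\eta e_t,\qquad e_t:=\alpha\sum_{s=1}^t\beta^{t-s}z_s. \tag{9}
$$

We say that a loss *defeats* the run if it satisfies Assumption 1 and, for every start obeying (1), $\|\nabla f\|_*>\epsilon$ on the convex hull of $W_1,\dots,W_{N+1}$. A defeated run is not successful.

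**Lemma 1 (Large steps oscillate).** *If $\alpha\eta\ge100w$, a quadratic defeats the run for every $N$.*

*Proof.* We first choose $\ell\in[0,85w]$ and signs $\zeta_t$ such that

$$
\zeta_{t+1}(\ell-2\eta e_t)\ge13w\qquad\text{for all }t\ge0. \tag{10}
$$

Suppose $\alpha\beta\eta\ge26w$. Take $\ell=13w$ and repeat the pattern $(+,-,-,+)$, so that $z_t$ repeats $(1,0,-1,0)$. Then

$$
e_{4j+1}=\alpha\frac{1+\beta^{4j+2}}{1+\beta^2},\qquad e_{4j+3}=-\alpha\frac{1-\beta^{4j+4}}{1+\beta^2},\qquad e_{2j+2}=\beta e_{2j+1}.
$$

Thus $e_t\ge\alpha\beta/2$ when $\zeta_{t+1}=-1$, and $e_t\le0$ when $\zeta_{t+1}=+1$. This proves (10).

Suppose instead that $\alpha\beta\eta<26w$. Then $\beta<0.26$ and $\beta\eta<36w$. Take $\ell=85w$ and repeat $(+,-)$, so that $z_t$ repeats $(1,0)$. Now $e_t\ge\alpha$ for odd $t$ and $e_t\le\beta$ for even $t$. Again (10) follows.

Let $y:=W_{11}-W_{22}+\ell$ and $v:=W_{11}+W_{22}$, and define

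$$
f(W):=\frac L{16}y^2+\frac{\epsilon^2}{2\Delta}\Big(v-\frac\Delta\epsilon\Big)^2 .
$$

Its smoothness constant is at most $L/2+4L/\kappa\le L$. Its initial gap is at most $85^2\Delta/(16\kappa)+\Delta/2\le\Delta$. Its gradient is $\operatorname{diag}(g+Ly/8,\ g-Ly/8,\ 0,\dots)$, where $g:=\epsilon^2v/\Delta-\epsilon$.

On the slab $|v|\le2w$ we have $\frac34\epsilon\le|g|\le\frac54\epsilon$, and hence $\|\nabla f\|_*\ge2|g|>\epsilon$. If also $|y|>10w$, then

$$
\mathcal O(\nabla f)=\operatorname{sign}(y)\operatorname{diag}(1,-1,0,\dots).
$$

Suppose the first $t$ polar factors are $\zeta_s\operatorname{diag}(1,-1,0,\dots)$. By (8) and (9), the point $W_{t+1}$ has $|v|\le2w$ and $|y-(\ell-2\eta e_t)|\le2w$. By (10), the next polar factor has the same form, with sign $\zeta_{t+1}$. By induction all iterates lie in the slab, which is convex. ∎

**Lemma 2 (Small steps are slow).** *If $\alpha\eta<100w$ and $N\le\max\{\alpha\kappa/400,\ \sqrt\kappa/20\}$, a quadratic defeats the run.*

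*Proof.* Take $f(W):=(\epsilon^2/\Delta)(W_{11}-\Delta/\epsilon)^2$. It satisfies Assumption 1, and $\|\nabla f\|_*>\epsilon$ whenever $W_{11}<\Delta/(2\epsilon)=w\kappa/2$. By (7) and (8), every iterate has

$$
W_{11}\le w+Na_N\le w+100wN\min\{1/\alpha,N\}\le w+w\kappa/4<w\kappa/2 . \qquad∎
$$

The last construction uses one coordinate as a clock. As the clock advances, the gradient in two other coordinates changes sign according to a schedule that keeps those coordinates small. Their two partial derivatives never vanish together.

**Lemma 3 (A nonconvex corridor).** *There are absolute constants $C_1\ge1$ and $c_1\in(0,1]$ with the following property. If $\alpha\eta<100w$, $\Gamma\ge C_1$ and $N\le c_1\sqrt{\kappa\Gamma}$, then some loss defeats the run.*

*Proof.* **Scales.** For an absolute constant $C_0\ge100$ fixed below, set

$$
\delta:=C_0\sqrt{\epsilon/\rho}=C_0w\kappa/\Gamma\ge C_0w .
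$$

Let $k$ be the least positive integer with $ka_k\ge2\delta$. Since $a_1=\alpha\eta<\delta$, we have $k\ge2$, and so $ka_k\le4(k-1)a_{k-1}<8\delta$. By (7), $2\delta\le100wk^2$. Hence

$$
2\delta\le ka_k\le8\delta,\qquad k\ge\sqrt{\kappa/\Gamma},\qquad J:=\lfloor N/k\rfloor\le c_1\Gamma. \tag{11}
$$

**Sign schedules.** Consider the periodic sequence whose period consists of $K$ plus signs, then $2K$ minus signs, then $K$ plus signs. Call it $\zeta^{(2)}$ for $K=k$ and $\zeta^{(3)}$ for $K=2k$. The first changes sign after odd multiples of $k$, and the second after odd multiples of $2k$. They never change sign at the same time.

For either sequence, $|z_t|\le K$ and the partial sums of $z_t$ lie in $[0,K^2]$. The sum $\sum_{s\le t}\beta^{t-s}z_s$ is a convex combination of the tail sums $\sum_{s=i}^tz_s$, so its absolute value is at most $K^2$. By (7), (9) and (11),

$$
\eta|e_t|\le\eta\min\{K,\alpha K^2\}\le4k\eta\min\{1,\alpha k\}\le8ka_k\le64\delta. \tag{12}
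$$

**Switching points.** Define the nominal clock positions $x_1:=0$ and $x_{t+1}:=x_t+a_t$. Put

$$
b_j:=\tfrac12(x_{jk}+x_{jk+1}),\qquad 1\le j\le J .
$$

Consecutive $b_j$ are at least $ka_k\ge2\delta$ apart. If $J\ge1$, then $k\le N\le\kappa$, and for all $t$ and $j$,

$$
|x_t-b_j|\ge a_k/2\ge\delta/k>w/\kappa. \tag{13}
$$

Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and for which $\Theta(x)-\frac12$ has the sign of $x$. Set $\Theta_j(x):=\Theta((x-b_j)/\delta)$ and

$$
\phi_i(x):=1+\sum_{j=1}^J\big(\zeta^{(i)}_{jk+1}-\zeta^{(i)}_{jk}\big)\Theta_j(x),\qquad i=2,3 .
$$

The transition intervals $(b_j-\delta,b_j+\delta)$ are disjoint, and at most one $\phi_i$ varies on each. Consequently,

$$
|\phi_i|\le1\quad\text{and}\quad|\phi_2|+|\phi_3|\ge1\quad\text{on }\mathbb R. \tag{14}
$$

By (13), $\phi_i(x)$ has sign $\zeta^{(i)}_t$ whenever $t\le N$ and $|x-x_t|\le w/\kappa$.

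**The loss.** Fix a smooth compactly supported function $\omega$ with $\omega(u)=u$ on $[-65,65]$, and let $A:=4\sup|\omega|$. With $x:=W_{11}$, define

$$
f(W):=\epsilon\delta\Big[\,2\sum_{i=2}^3\phi_i(x)\,\omega(W_{ii}/\delta)-A\sum_{j=1}^J\Theta_j(x)-\tanh(x/\delta)\Big].
$$

We have $|\phi_2'|+|\phi_3'|\le2\sum_j\Theta_j'$. The choice of $A$ therefore gives $\partial f/\partial x<0$ everywhere.

The loss depends on three diagonal entries, and the transition intervals are disjoint. Hence, for an absolute constant $C$ independent of $C_0$, its gradient is $C\epsilon/\delta$-Lipschitz, its Hessian is $C\epsilon/\delta^2$-Lipschitz, and $f(0)-\inf f\le C\epsilon\delta(J+1)$. These three quantities are at most

$$
\frac{CL}{C_0},\qquad\frac{C\rho}{C_0^2},\qquad CC_0\Big(c_1+\frac1{C_1}\Big)\Delta .
$$

Choose $C_0$ large, and then $c_1$ small and $C_1$ large. Assumption 1 then holds.

**The trajectory.** On the convex set $\mathcal C:=\{|W_{22}|,|W_{33}|\le65\delta\}$, we have $\partial f/\partial W_{ii}=2\epsilon\phi_i(x)$ for $i=2,3$. By (14), $\|\nabla f\|_*\ge2\epsilon$ on $\mathcal C$.

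Suppose that $\mathcal O(G_s)=\operatorname{diag}(-1,\zeta^{(2)}_s,\zeta^{(3)}_s,0,\dots)$ for all $s<t$. By (8), (9) and (12), $W_t$ lies in $\mathcal C$ and its first diagonal entry is within $w/\kappa$ of $x_t$. If $t\le N$, it follows that $\mathcal O(G_t)$ has the same form. By induction, $W_1,\dots,W_{N+1}\in\mathcal C$, so $f$ defeats the run. ∎

**Conclusion of the proof.** Suppose Post-polar is successful. Lemma 1 forces $\alpha\eta<100w$. Lemma 2 then gives $N>\max\{\alpha\kappa/400,\sqrt\kappa/20\}$, which proves (ii) when $\Gamma<C_1$. When $\Gamma\ge C_1$, Lemma 3 also gives $N>c_1\sqrt{\kappa\Gamma}$, and (ii) follows.

Post-polar accesses the problem only through $\mathcal O(G_t)$, so (i) applies to it. Multiplying the bounds in (i) and (ii) proves (iii), with $\beta=0$ for Polar-only. ∎
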